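\documentclass[11pt]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dK}{\mathsf d_K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\sD}{\mathsf D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title[Dimension-Free Bounds for ATE Estimators]{Dimension-Free Gaussian and Bootstrap Approximation for Matching Estimators, and the Role of Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Gaussian and multiplier bootstrap approximation bounds for nearest neighbor matching estimators of the Average Treatment Effect (ATE) that are uniform in the number of covariates and the number of matches. They cover covariates whose density on a cube is bounded above and below, and Rosenbaum's rank-based estimator when the copula density is so bounded. The error for the leading term is polynomially small in the sample size $n$, and its exponent is necessarily below $1/2$. Without ranks the conclusion can fail. We construct independent covariates, of order $\log n$ in number and with a smooth positive density on an interval, for which covariate-based matching is not asymptotically normal under any centering and scaling, while rank-based matching is. The main tool is a dimension-free reverse H\"older inequality for the number of times a unit is matched.
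\end{abstract}

\maketitle

\section{Introduction}

A matching estimator imputes each missing potential outcome from the $M$ closest units in the other treatment group. Unconfoundedness usually becomes more credible as covariates are added, so the number $m$ of covariates is often comparable to $\log n$ or larger. In that range nearest neighbors are no longer near, and a few units, called hubs, are matched a very large number of times.

\citet{AI06,AI11} proved asymptotic normality for fixed $M$, and \citet{CH24} identified the limiting variance. \citet{LDH23} treated diverging $M$, and \citet{CHL25} did so for the rank-based estimator of \citet{R10}. The naive bootstrap fails for fixed $M$ \citep{AI08}, whereas a weighted bootstrap is valid \citep{OR17}. Our starting point is the work of \citet{SBBP24}, who asked how large a sample must be for these approximations to be accurate. Using stabilization and the Malliavin--Stein method, they obtained Kolmogorov bounds that are explicit in $M$ and in the treatment balance. All of these results fix $m$. The geometric bounds behind them, such as the cone lemma of \citet{S77}, deteriorate exponentially in $m$.

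Our aim is to decide whether Gaussian and bootstrap inference remains valid once the dimension is unrestricted. For covariates with a density bounded above and below on a cube, it does. Theorem~\ref{thm:cov} shows that the standardized leading term of the estimator is within $Cn^{-1/45}$ of the normal law for \emph{every} $m$ and \emph{every} $M$. For comparison, the bound of \citet{SBBP24} on the same quantity has a constant depending on $m$, and needs $M=o(n^{9/80})$ to vanish. Theorem~\ref{thm:lower} shows that no dimension-free exponent can exceed $5/28$. Theorem~\ref{thm:rank} treats matching on empirical ranks, with arbitrary continuous marginals, and Theorem~\ref{thm:boot} treats the multiplier bootstrap.

For raw covariates with other marginals, the answer can be negative. Theorem~\ref{thm:fail} exhibits a randomized experiment with independent bounded covariates and Gaussian outcomes in which the covariate-based estimator stays a fixed distance from every normal law. The rank-based estimator is asymptotically normal on the same data. Ranks were proposed as a protection against outliers and scaling. They turn out also to protect the central limit theorem.

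The proofs do not use stabilization. We reduce Gaussian approximation to a comparison between two moments of the matching weights. Both moments can grow polynomially in $n$, so they must be compared with each other directly. Theorem~\ref{thm:RH} does this through a hypercontractive inequality on an interval, which tensorizes.

Several ideas come from earlier work. Conditional on the design, normality under a Lindeberg condition on the weights is standard; see \citet{AK21}. Hubs go back to \citet{NRT83} and \citet{RNI10}. \citet{ZC23} study their effect on graph-based tests, and \citet{C26} obtains variance orders for nearest neighbor two-sample statistics with Gaussian data and $m\asymp\log n$. Estimating the mass of a ball by exponential tilting is standard in rate-distortion theory \citep{DK02}. Our differentiation in the exponent follows \citet{G75}. The mechanism behind Theorem~\ref{thm:fail} resembles the transition to stable limits for sums of random exponentials \citep{BBM05}.

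\section{Notation}
\begin{itemize}
\item $I=[-1/2,1/2]$, $[n]=\{1,\dots,n\}$, and $B(y,r)$ is a closed Euclidean ball.
\item $\dK$ is the Kolmogorov distance and $\KL$ is relative entropy.
\item For a random vector $w\in\mathbb R^n$, $\|w\|_q=(n^{-1}\sum_i\E|w_i|^q)^{1/q}$. For functions on $I$ or $I^m$, $\|\cdot\|_q$ is the norm in $L^q(\nu)$ or $L^q(\nu^m)$, with $\nu$ the reference law in use.
\item $\mathsf r(Z)=\inf_{\delta>0}\{\delta+\PP(|Z|>\delta)\}$. It tends to zero exactly when $Z\to0$ in probability.
\item $c,C$ are positive constants that may change between lines and may depend on the constants in the assumptions. They never depend on $n$, $m$ or $M$.
\end{itemize}

\section{Matching-based Average Treatment Effect Estimators}

Let $(X_i,D_i,Y_i)$, $i\in[n]$, be i.i.d.\ copies of $(X,D,Y)\in\mathbb R^m\times\{0,1\}\times\mathbb R$. We call $\{(X_i,D_i)\}_{i\in[n]}$ the design. Put
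\[
\mu_\omega(x)=\E(Y\mid X=x,D=\omega),\qquad \Delta\mu=\mu_1-\mu_0,\qquad \varepsilon=Y-\mu_D(X).
\]
The target is $\tau=\E\Delta\mu(X)$, which is the ATE under unconfoundedness.

\subsection{Covariate-based matching}
Set $L_i=X_i$. Let $\cJ(j)$ consist of the $M$ units of the group $1-D_j$ whose $L_i$ are closest to $L_j$, or of that whole group if it has fewer than $M$ units. Define
\[
K_M(i)=\#\{j:i\in\cJ(j)\},\qquad w_i=1+K_M(i)/M .
\]
Given regression estimators $\hat\mu_\omega$ with residuals $\hat R_i=Y_i-\hat\mu_{D_i}(X_i)$, the bias-corrected estimator and its leading term are
\begin{equation}\label{eq:est}
\hat\tau=\frac1n\sum_{i}\big\{\Delta\hat\mu(X_i)+(2D_i-1)w_i\hat R_i\big\},\qquad
E_n=\frac1n\sum_{i}\big\{\Delta\mu(X_i)+(2D_i-1)w_i\varepsilon_i\big\}.
\end{equation}
We have $\E E_n=\tau$ and
\begin{equation}\label{eq:sigma}
\sigma_n^2:=n\Var E_n=\Var\Delta\mu(X)+\E[w_1^2\varepsilon_1^2].
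\end{equation}

\subsection{Rank-based matching}
Suppose the marginal distribution functions of $X$ are continuous. Let $\mathbf F$ and $\widehat{\mathbf F}_n$ be the vectors of population and empirical marginal distribution functions. Now set $L_i=\mathbf F(X_i)-1/2$ and $\hat L_i=\widehat{\mathbf F}_n(X_i)-1/2$, coordinatewise. We define $\cJ$, $w$ and $\sigma_n$ from the $L_i$ as above. Matching on the $\hat L_i$, with ties broken by index, gives sets $\hat\cJ(j)$ and weights $\hat w_i$. Rosenbaum's estimator $\hat\tau_r$ and its leading term $E_{r,n}$ are given by \eqref{eq:est} with $\hat w$ in place of $w$. The regression estimators may be fitted on the ranks.

\section{Assumptions}

\subsection*{Assumption set A} (Data distribution)
\begin{itemize}
\item[(1)] $L_1$ has a density $g$ on $I^m$ with $0<g_{\min}\le g\le g_{\max}<\infty$.
\item[(2)] $\eta\le\PP(D=1\mid X)\le1-\eta$ for some $\eta>0$.
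\end{itemize}

\subsection*{Assumption set B} (Outcomes)
\begin{itemize}
\item[(1)] $\E(\varepsilon^2\mid X,D)\ge M_l>0$ and $\E(\varepsilon^4\mid X,D)\le M_u<\infty$.
\item[(2)] $\E(\Delta\mu(X)-\tau)^4\le M_u$.
\end{itemize}

\begin{Remark}
No smoothness is assumed. In the rank-based case, A.1 concerns only the copula, and $g\equiv1$ for independent covariates. Keeping $g_{\min}$ and $g_{\max}$ fixed as $m$ grows does restrict the dependence between covariates. Unlike \citet{SBBP24}, we bound the conditional variance from below pointwise, because most of the variance may come from a rare set of hubs.
\end{Remark}

\section{Main results}\label{sec:main}

The regression estimators enter our bounds through
\[
\mathsf B=\mathsf r\big(\sqrt n(\hat\tau-E_n)/\sigma_n\big),\qquad
\mathsf B_r=\mathsf r\big(\sqrt n(\hat\tau_r-E_{r,n})/\sigma_n\big).
\]
Both are zero when $\hat\mu_\omega=\mu_\omega$. Corollary~\ref{cor:ols} shows that both vanish asymptotically for least squares in high dimension.

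\subsection{Rates for covariate-based ATE}

\begin{Theorem}[Dimension-free Gaussian approximation]\label{thm:cov}
Let Assumptions A and B hold with $L_i=X_i$. There is a constant $C$, depending only on $g_{\min},g_{\max},\eta,M_l,M_u$, such that for all $n\ge2$, $m\ge1$ and $M\in[n]$,
\[
\dK\big(\sqrt n(\hat\tau-\tau),\cN(0,\sigma_n^2)\big)\le C\big(n^{-1/45}M^{-13/90}+\mathsf B\big).
\]
\end{Theorem}

The exact variance $\sigma_n^2$ cannot be replaced by the semiparametric efficiency bound, since it may diverge (Corollary~\ref{cor:ols}). The bootstrap of Section~\ref{sec:boot} estimates it automatically. We do not claim that $1/45$ is the best exponent, but the classical exponent $1/2$ is not attainable.

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $M=1$ and $m=n$. Let $X$ be uniform on $I^m$, $D$ a fair coin, and $\xi$ a bounded variable with $\E\xi=0$ and $\E\xi^2=\E\xi^3=1$, all three independent. If $Y=(2D-1)\xi$, then
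\[
\dK\big(\sqrt n(E_n-\tau),\cN(0,\sigma_n^2)\big)\ge n^{-5/28-o(1)} .
\]
\end{Theorem}

The cube in A.1 matters too. The next result shows that the uniform law cannot be replaced by an arbitrary product law.

\begin{Theorem}[Failure of Gaussian approximation]\label{thm:fail}
There is a law $\nu$ with a smooth positive density on $I$ for which the following holds. Let $X\sim\nu^m$, a fair coin $D$ and $Y\sim\cN(0,1)$ be independent, and take $\hat\mu_\omega=\mu_\omega=0$. Along some sequence of triples $(n,m,M)$ with $m\asymp\log n\to\infty$ and $m^2\le M\le n^{1-c}$,
\[
\inf_{a\in\mathbb R,\ b\ge0}\dK\big(\hat\tau,\cN(a,b)\big)\ge c .
\]
\end{Theorem}

\subsection{Rates for rank-based ATE}

\begin{Theorem}[Dimension-free Gaussian approximation with ranks]\label{thm:rank}
Let Assumptions A and B hold with $L_i=\mathbf F(X_i)-1/2$. With $C$ as in Theorem~\ref{thm:cov}, for all $n\ge2$, $m\ge3$ and $M\in[n]$,
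\[
\dK\big(\sqrt n(\hat\tau_r-\tau),\cN(0,\sigma_n^2)\big)\le C\big(n^{-1/100}+\mathsf B_r\big).
\]
\end{Theorem}

\begin{Remark}[Covariates versus ranks]
For $m=1$, the bounds of \citet{SBBP24} suggest that the rank transformation costs accuracy. In higher dimension the comparison can be reversed completely. The data of Theorem~\ref{thm:fail} satisfy the hypotheses of Theorem~\ref{thm:rank} with $g\equiv1$ and $\mathsf B_r=0$. There $\hat\tau_r$ is within $Cn^{-1/100}$ of a normal law, while $\hat\tau$ approaches none.
\end{Remark}

\section{Bootstrap Approximation Bounds}\label{sec:boot}

We use the multiplier bootstrap of \citet{SBBP24} unchanged. With independent standard normal multipliers $G_i,G_i'$, and $\overline{\Delta\hat\mu}$ the sample mean of the $\Delta\hat\mu(X_i)$, it is
\[
\hat\tau^{\rm boot}=\hat\tau+\frac1n\sum_i\big(\Delta\hat\mu(X_i)-\overline{\Delta\hat\mu}\big)G_i+\frac1n\sum_i(2D_i-1)w_i\hat R_iG_i' .
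\]
Put
\[
\mathsf E=\mathsf r\bigg(\frac1{\sigma_n}\Big\{\frac1n\sum_iw_i^2\max_\omega(\hat\mu_\omega-\mu_\omega)^2(X_i)\Big\}^{1/2}\bigg),
\]
and define $\hat\tau_r^{\rm boot}$ and $\mathsf E_r$ in the same way from $\hat\tau_r$ and $\hat w$.

\begin{Theorem}\label{thm:boot}
Under the assumptions of Theorems~\ref{thm:cov} and~\ref{thm:rank}, respectively,
\begin{align*}
\E\,\dK\big(\sqrt n(\hat\tau^{\rm boot}-\hat\tau)\mid{\rm data},\ \sqrt n(\hat\tau-\tau)\big)&\le C\big(n^{-1/45}M^{-13/90}+\mathsf B+\mathsf E\big),\\
\E\,\dK\big(\sqrt n(\hat\tau_r^{\rm boot}-\hat\tau_r)\mid{\rm data},\ \sqrt n(\hat\tau_r-\tau)\big)&\le C\big(n^{-1/100}+\mathsf B_r+\mathsf E_r\big).
\end{align*}
\end{Theorem}

The bootstrap law is always normal. In the setting of Theorem~\ref{thm:fail}, the covariate-based bootstrap is therefore inconsistent.

\begin{Corollary}[Least squares bias correction]\label{cor:ols}
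Let Assumptions A and B hold with fixed constants. Suppose $\mu_\omega(x)=\beta_\omega\cdot\varphi(x)$ for known features $\varphi(x)\in\mathbb R^p$ such that $\E\varphi(X)\varphi(X)^T=\mathrm{Id}$ and $\E\exp\{(z\cdot\varphi(X))^2/K^2\}\le2$ for all unit vectors $z$ and a fixed $K$. Let $\hat\mu_\omega$ be the least squares fit in group $\omega$. Suppose that, for a fixed $\epsilon>0$,
\[
p=o(n),\qquad m\ge\epsilon\log n,\qquad M\le n^{1-\epsilon}.
\]
Then $\sigma_n\ge n^{c}$ for large $n$, with $c$ depending on $\epsilon$. Nevertheless, for either estimator, the bounds in Theorems~\ref{thm:cov}, \ref{thm:rank} and~\ref{thm:boot} tend to zero, and bootstrap confidence intervals have asymptotically exact coverage.
\end{Corollary}

\section{Gaussian approximation without stabilization}\label{sec:general}

Our first tool uses no geometry. Let $\tilde w_i\ge0$ be any functions of the design. Let $\tilde E_n$ be $E_n$ with $\tilde w$ in place of $w$, and put
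\[
\tilde\sigma^2=\frac1n\sum_i\big(\Delta\mu(X_i)-\overline{\Delta\mu}\big)^2+\frac1n\sum_i\tilde w_i^2\varepsilon_i^2 .
\]

\begin{Theorem}\label{thm:general}
Let Assumption B hold and let $L_1$ have a density. For every $q>2$,
\begin{multline*}
\dK\big(\sqrt n(\tilde E_n-\tau),\cN(0,\sigma_n^2)\big)+\E\Big[1\wedge\Big|\frac{\tilde\sigma^2}{\sigma_n^2}-1\Big|\Big]\\
\le C\bigg\{\Big(\frac{\|w\|_q^q}{n^{q/2-1}\|w\|_2^q}\Big)^{1/(q-1)}+\frac{\|\tilde w-w\|_2}{\|w\|_2}\bigg\}.
\end{multline*}
\end{Theorem}

\subsection{A reverse H\"older inequality}
Let $\nu$ be a law with a density on $I$. For $x,y\in I^m$ and $0<u\le1$, define
\[
U(y,x)=\nu^m\big(B(y,|x-y|)\big),\qquad p_u(x)=\nu^m\{y:U(y,x)\le u\},\qquad\lambda_u=p_u/u .
\]
Thus $\lambda_{M/n}(x)$ is a population version of $K_M/M$ for a unit at $x$. Since $U(y,\cdot)$ is uniformly distributed under $\nu^m$, we have $\|\lambda_u\|_1=1$.

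\begin{Theorem}\label{thm:RH}
Let $\nu$ be uniform. There is an absolute constant $C$ such that, for all $m\ge1$ and $0<u\le u'\le1$,
\[
\|\lambda_{u'}\|_{5/2}\le C(u'/u)^C\,u^{-13/150}\,\|\lambda_u\|_2 .
\]
\end{Theorem}

What matters for Theorem~\ref{thm:general} is that $13/150<1/2-2/5$.

\subsection{Hypercontractivity on an interval}
For $x,y\in I$ and $t,s\ge0$, put
\begin{gather*}
Z_t(y)=\int e^{-t(x-y)^2}\nu(dx),\qquad h_t(x,y)=-t(x-y)^2-\log Z_t(y),\\
F_{t,s}(x)=\int e^{sh_t(x,y)}\nu(dy),\qquad\Psi_q(t,s)=\log\|F_{t,s}\|_q .
\end{gather*}
Theorem~\ref{thm:RH} rests on the following one-dimensional inequality.

\begin{Lemma}\label{lem:hyper}
Let $\nu$ be uniform, $\gamma=3/\pi^2$, $q\ge2$ and $\varrho=(1+2\gamma)/(1+q\gamma)$. Then $\Psi_q(t,\varrho s)\le\varrho\,\Psi_2(t,s)$ for all $t,s\ge0$.
\end{Lemma}

\section{Road-map for the proofs}

\subsection{Gaussian Approximation Results}
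Theorem~\ref{thm:cov} is proved in three steps.
\begin{itemize}
\item[(1)] Lemma~\ref{lem:transfer} compares the moments of $w$ with those of $\lambda_u$.
\item[(2)] Lemma~\ref{lem:tilt} bounds the latter from both sides in terms of $\Psi_q$. With Lemma~\ref{lem:hyper}, this gives Theorem~\ref{thm:RH}.
\item[(3)] Theorem~\ref{thm:general} turns the moment comparison into a Kolmogorov bound.
\end{itemize}
For Theorem~\ref{thm:rank} we show in addition that estimating the ranks changes few matches. Theorems~\ref{thm:lower} and~\ref{thm:fail} use expansions of $\Psi_q$ for small $t$ and for nearly degenerate $\nu$, respectively.

\subsection{Bootstrap Approximation Results}
Since the bootstrap law is normal, only its variance needs to be controlled. The second term on the left of Theorem~\ref{thm:general} does this.

\appendix

\section{Intermediate Results}

In the first two lemmas, $\nu$ is any law with a density on $I$.

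\begin{Lemma}\label{lem:transfer}
Let Assumption A hold, with $g$ the density relative to $\nu^m$. Fix $q\ge1$ and put $u=M/n$. Then
\[
c\|\lambda_{cu}\|_q\le\|w\|_q\le C\sum_{k\ge0}e^{-c2^k}\|\lambda_{(2^ku)\wedge1}\|_q .
\]
\end{Lemma}

\begin{proof}
Condition on $L_1=x$, $L_j=y$ and opposite values of $D_1,D_j$. Then $1\in\cJ(j)$ has probability $\PP(\mathrm{Bin}(n-2,\alpha)<M)$, where $\eta g_{\min}U(y,x)\le\alpha\le g_{\max}U(y,x)$. If $U(y,x)\le u/(2g_{\max})$, this is at least $1/2$ by Markov's inequality. Hence $\E(K_M(1)\mid L_1)\ge cnp_{cu}(L_1)$, and Jensen's inequality gives the lower bound.

For the upper bound, write $K_M(1)=\sum_kK^{(k)}$, where $K^{(k)}$ counts those $j$ with $2^{k-1}u<U(L_j,L_1)\le2^ku$, the lower limit being dropped for $k=0$. For such $j$ the probability above is at most $Ce^{-c2^k}$, by Chernoff's bound. Let $A_j$ be the event that $j$ is counted in $K^{(k)}$. Let $N_j$ count the $l\ne1,j$ with $U(L_l,L_1)\le2^ku$. Then $(K^{(k)})^q\le\sum_j\one_{A_j}(1+N_j)^{q-1}$. Apply the Cauchy--Schwarz inequality given units $1$ and $j$, and use that $N_j$ is conditionally binomial. This gives
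\[
\E\big[(K^{(k)})^q\mid L_1\big]\le Ce^{-c2^k}\big\{1+np_{(2^ku)\wedge1}(L_1)\big\}^q .
\]
Minkowski's inequality and $\|\lambda_\cdot\|_q\ge1$ finish the proof.
\end{proof}

For $x,y\in I^m$, let $H_t(x,y)=\sum_kh_t(x_k,y_k)$. Note that $|h_t|\le t$. For $y\in I$, define the probability law $\nu_{t,y}(dx)=e^{h_t(x,y)}\nu(dx)$ and $\sD(t,y)=\KL(\nu_{t,y}\|\nu)$. Then
\begin{equation}\label{eq:D}
\sD(0,y)=0,\qquad\partial_t\sD(t,y)=t\Var_{\nu_{t,y}}\big((x-y)^2\big)\in[0,t/4].
\end{equation}
Put $\cI_q=s\,\partial_s\Psi_q-\Psi_q$.

\begin{Lemma}\label{lem:tilt}
Let $\ell=\log(1/u)$.
\begin{itemize}
\item[(i)] Let $q\ge1$, $\bar t>0$, $\Delta=\bar t\sqrt m+2$ and $\ell\ge2\Delta$. Then
\[
\|p_u\|_q\le m\bar t^{\,2}\sup_{2\sqrt{\ell/m}\le t\le\bar t}\ \inf_{s\ge0}e^{-s(\ell-2\Delta)+m\Psi_q(t,s)}+\nu^m\Big\{y:\sum_k\sD(\bar t,y_k)<\ell\Big\}.
\]
\item[(ii)] Let $q\in\{2,3\}$. If $m\,\partial_s\Psi_q(t,s)\ge\ell+4t\sqrt m$, then
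\[
\|p_u\|_q\ge\tfrac12\exp\{-m\cI_q(t,s)-4st\sqrt m\}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Take $y$ outside the exceptional set. On the grid $t_j=\sqrt{8j/m}$, the sum $\sum_k\sD(t_j,y_k)$ has increments at most $1$, by \eqref{eq:D}. So it lies in $[\ell-\Delta,\ell-\Delta+1]$ at some grid point $t$, and necessarily $2\sqrt{\ell/m}\le t\le\bar t$.

Under $\bigotimes_k\nu_{t,y_k}$, the variable $H_t(\cdot,y)$ has this sum as its mean, and its variance is at most $mt^2/4$. It therefore lies in $[\ell-2\Delta,\ell-1]$ with probability at least $3/4$. Undoing the tilt,
\[
\nu^m\{H_t(\cdot,y)\ge\ell-2\Delta\}\ge\tfrac34e^{1-\ell}>u .
\]
This set is a ball centered at $y$, so it contains every $x$ with $U(y,x)\le u$. By Markov's inequality,
\[
\nu^m\{y:H_t(x,y)\ge\ell-2\Delta\}\le e^{-s(\ell-2\Delta)}\prod_kF_{t,s}(x_k).
\]
Take $L^q$ norms and sum over the at most $m\bar t^{\,2}$ grid points.

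(ii) If $H_t(x,y)\ge\ell$, then $U(y,x)\le u$ by Markov's inequality. So $\|p_u\|_q^q$ is at least the probability that $H_t(x,y^{(r)})\ge\ell$ for all $r\le q$, where $x,y^{(1)},\dots,y^{(q)}$ are independent with law $\nu^m$. Tilt their law by $\exp\{s\sum_rH_t(x,y^{(r)})-mq\Psi_q\}$. The $m$ coordinates stay independent, and each $H_t(x,y^{(r)})$ has mean $m\,\partial_s\Psi_q$ and variance at most $mt^2$. With tilted probability at least $3/4$, all are within $4t\sqrt m$ of this mean. Undoing the tilt gives the claim.
\end{proof}

For the rest of this appendix, $\nu$ is uniform.

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
We may assume $\theta:=st>0$. Write $F=F_{t,s}$ and define the probability densities
\[
f=\frac{F^q}{\int F^q},\qquad Q_x(y)=\frac{e^{sh_t(x,y)}}{F(x)}\ \propto\ e^{-\theta(x-y)^2}G(y),\qquad\text{where }G=Z_t^{-s}.
\]
Let $\E_f$ denote integration in $x$ against $f$, and put $a=\KL(f\|\nu)$ and $b=\E_f\KL(Q_x\|\nu)$. Direct differentiation gives
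\begin{equation}\label{eq:ab}
\partial_q\Psi_q=a/q^2,\qquad\cI_q=a/q+b .
\end{equation}
Hence the derivative in $q$ of $(1+\gamma q)\Psi_q(t,s_0/(1+\gamma q))$ equals $a/q^2-\gamma b$. It suffices to prove
\begin{equation}\label{eq:key}
a\le\gamma q^2b\qquad\text{for all }q\ge2\text{ and }t,s>0 .
\end{equation}

Let $\bar y(x)$ and $v(x)$ be the mean and variance of $Q_x$. The function $F$ is even and $\bar y$ is odd. Also $(\log F)'=2\theta(\bar y-x)$ and $\bar y'=2\theta v$. The Fisher information of $f$ is thus
\[
J=\int (f')^2/f=4q^2\theta^2\,\E_f(\bar y-x)^2 .
\]

\textbf{Step (1).} We first show that
\begin{equation}\label{eq:LSI}
a\le\frac12\log\kappa+\frac{J}{8\pi^2\kappa}\qquad\text{for every }\kappa\ge1 .
\end{equation}
Being even, $f$ is a positive Lipschitz density on the circle of length one. For $\kappa=1$, \eqref{eq:LSI} is the sharp logarithmic Sobolev inequality on that circle, which holds for every such density \citep{W80}. For $\kappa>1$, run the heat flow $\partial_rf_r=f_r''$ from $f$, as in \citet{BE85}. The relative entropy decreases at rate $J_r$, the Fisher information of $f_r$, and
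\[
\partial_rJ_r=-2\int f_r\{(\log f_r)''\}^2\le-2J_r^2 .
\]
So $J_r\le J/(1+2Jr)$. Integrate up to the time when $1+2Jr=\kappa$, and apply the case $\kappa=1$ to $f_r$.

\textbf{Step (2): $\theta\ge\pi e$.} Put $j=2q\theta\,\E_f(\bar y-x)^2$, so that $J=2q\theta j$. The integral of $\{(\bar y-x)f\}'$ over $I$ is nonpositive, because $\bar y\in I$. This says that $2\theta\,\E_fv\le1-j$. The normal law maximizes entropy for a given variance, so with $\kappa=\theta/(\pi e)$,
\begin{equation}\label{eq:blarge}
b\ge-\frac12\log(2\pi e\,\E_fv)\ge\frac12\log\kappa+\frac j2 .
\end{equation}
With the same $\kappa$, \eqref{eq:LSI} gives $a\le\frac12\log\kappa+\frac{qe}{2\pi}\cdot\frac j2$. Since $\max\{1,qe/(2\pi)\}\le\gamma q^2$ for $q\ge2$, \eqref{eq:key} follows.

\textbf{Step (3): $\theta\le\pi e$.} From $\log\int_Ie^{zy}dy\le z^2/24$ and the variational formula for relative entropy, we have, for every $\theta$,
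\begin{equation}\label{eq:bsmall}
b\ge6\,\E_f\bar y^2 .
\end{equation}
We claim that $\theta|\bar y-x|\le6\bar y$ for $x\in(0,1/2]$. This gives $J\le24q^2b$, and then \eqref{eq:key} follows from \eqref{eq:LSI} with $\kappa=1$.

As $|y|$ increases, $Z_t(y)$ decreases and $e^{ty^2}Z_t(y)=\int_Ie^{-tx^2}\cosh(2txy)\,dx$ increases. So $G$ increases and $e^{-\theta y^2}G$ decreases. By the second fact, $Q_x$ is a mixture of densities proportional to $e^{2\theta xy}\one(|y|\le r)$ with $r\le1/2$. Each has mean in $[0,2\theta xr^2/3]$. Hence $0\le\bar y\le\theta x/6$, and $\theta(\bar y-x)\le(\theta-6)\bar y\le6\bar y$.

For the other direction, let $P(y)\propto e^{-\theta(y-x)^2}$ be a density on $I$, with mean $\bar y_0$. Under both $P$ and $Q_x$, the conditional mean of $y$ given $|y|$ is the increasing function $|y|\tanh(2\theta x|y|)$. As $G$ increases in $|y|$, Chebyshev's association inequality gives $\bar y\ge\bar y_0$. Put
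\[
\chi(y)=\frac{P(y)-P(-y)}y\ \propto\ e^{-\theta y^2}\,\frac{\sinh(2\theta xy)}y .
\]
Integrating $P'=-2\theta(y-x)P$ gives $\chi(1/2)=4\theta(x-\bar y_0)$. Also $\bar y_0=\int_0^{1/2}y^2\chi(y)\,dy$.

By the product formula for $\sinh$, $\log\chi$ is concave in $y^2$. With $z=\theta/2<4.3$, we have
\[
\chi(1/2)/\chi(0)\le e^{-z/2}\sinh(z)/z\le1 .
\]
Indeed, $\sinh(z)/z\le e^{z^2/6}\le e^{z/2}$ for $z\le3$. For $3\le z\le4.3$ the middle term is at most $e^{z/2}/(2z)\le e^{2.15}/8.6<1$. Thus $\chi\ge\chi(1/2)$ on $[0,1/2]$, and $\bar y_0\ge\chi(1/2)/24$. Therefore $\theta(x-\bar y)\le\theta(x-\bar y_0)\le6\bar y_0\le6\bar y$, as claimed.
\end{proof}

We record two further estimates. First, for each $R_0$ there is $A\ge1$ such that, for $0<R\le R_0$,
\begin{equation}\label{eq:A}
\cI_2(t,s)\ge2R\ \text{ if }st\ge A\sqrt R,\qquad\inf_y\sD(t,y)\ge R\ \text{ if }t\ge A\sqrt R .
\end{equation}
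For large $\theta=st$, the first claim follows from \eqref{eq:ab} and \eqref{eq:blarge}. For bounded $\theta$, the densities $f$ and $Q_x$ are bounded below. Hence $\bar y'\ge c\theta$, and $b\ge c\theta^2$ by \eqref{eq:bsmall}. For the second claim, $\sD(t,y)\to\infty$ uniformly in $y$, since $\nu_{t,y}$ concentrates at $y$. For bounded $t$, \eqref{eq:D} and $\Var_\nu((x-y)^2)\ge1/180$ give $\sD(t,y)\ge ct^2$.

Second, for $r\le1$ the ball $B(y,r\sqrt m)$ contains a subcube of $I^m$ of side $r$. So $U(y,x)\le u$ implies $|x-y|\le\sqrt m\,u^{1/m}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, whence
\begin{equation}\label{eq:crude}
\lambda_u\le(2\pi e)^{m/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:RH}]
Put $\ell=\log(1/u)$, $\ell'=\log(1/u')$ and $R=\ell/m$. Since $\lambda_{u'}\le1/u'$ and $\|\lambda_u\|_2\ge1$, we may assume that $\ell$ is large and $\ell'\ge\ell/2$. By \eqref{eq:crude} we may assume $R\le17$. Take $A$ from \eqref{eq:A} and apply Lemma~\ref{lem:tilt}(i) to $u'$ with $\bar t=A\sqrt R$. The exceptional set is empty and $\Delta\le C\sqrt\ell$.

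Fix $t\in[\sqrt R,\bar t\,]$. By Jensen's inequality, $\partial_s\Psi_2(t,0)\le0$. Let $s$ be the first point of $[0,A]$ at which $m\,\partial_s\Psi_2(t,s)=\ell+4t\sqrt m$, and let $s=A$ if there is none. In both cases
\[
e^{-s\ell+m\Psi_2(t,s)}\le e^{-m\cI_2(t,s)+C\sqrt\ell}\le e^{C\sqrt\ell}\|p_u\|_2 .
\]
The last step uses Lemma~\ref{lem:tilt}(ii) in the first case. In the second it uses \eqref{eq:A} and $\|p_u\|_2\ge u$.

Now use the value $\varrho s$ in Lemma~\ref{lem:tilt}(i), with $q=5/2$. By Lemma~\ref{lem:hyper},
\[
\|p_{u'}\|_{5/2}\le e^{A(\ell-\ell')+C\sqrt\ell}\,\|p_u\|_2^{\varrho}.
\]
Hence $\|\lambda_{u'}\|_{5/2}\le(u'/u)^Ae^{C\sqrt\ell}u^{-(1-\varrho)}\|\lambda_u\|_2$. Finally, $1-\varrho=3/(2\pi^2+15)<13/150$.
\end{proof}

\begin{Lemma}\label{lem:var}
For each $R_0$ there is $c>0$ such that $\|\lambda_u\|_2\ge cu^{-c}$ whenever $\log(1/u)\le R_0m$.
\end{Lemma}

\begin{proof}
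Let $\ell=\log(1/u)=mR$, which we may assume large. The function $F_{t,1}$ has integral one. It is not constant for $t>0$, since its derivative at $1/2$ is negative. Also $F_{t,1}(x)=1-t(x^2-1/12)+O(t^2)$. So $\Psi_2(t,1)\ge ct^2$ for bounded $t$.

Next, $\cI_2(t,1)\le\partial_s\Psi_2(t,1)\le Ct^2$, the upper bound because $\partial_s^2\Psi_2\le Ct^2$ and $\partial_s\Psi_2(t,0)\le0$. By \eqref{eq:A} and continuity, some $t\asymp\sqrt R$ solves $m\,\partial_s\Psi_2(t,1)=\ell+4t\sqrt m$. Lemma~\ref{lem:tilt}(ii) with $s=1$ gives $\|\lambda_u\|_2\ge\exp\{m\Psi_2(t,1)-C\sqrt\ell\}$.
\end{proof}

\section{Proofs for Gaussian Approximation Bounds in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:cov}}
Lemma~\ref{lem:transfer} and Theorem~\ref{thm:RH} give
\begin{equation}\label{eq:wRH}
\|w\|_{5/2}\le C(n/M)^{13/150}\|w\|_2 .
\end{equation}
With $q=5/2$ and $\tilde w=w$, the bound in Theorem~\ref{thm:general} is thus at most $C(n/M)^{13/90}n^{-1/6}=Cn^{-1/45}M^{-13/90}$. To pass from $E_n$ to $\hat\tau$, use $\dK(Z+Z',\cN(0,1))\le\dK(Z,\cN(0,1))+\mathsf r(Z')$. \qed

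\subsection{Proof of Theorem~\ref{thm:lower}}
Expanding in $t$,
\[
h_t(x,y)=-t\big(x^2-\tfrac1{12}-2xy\big)-\tfrac{t^2}2\big(\tfrac1{180}+\tfrac{y^2}3\big)+O(t^3).
\]
Hence, uniformly for bounded $s$ and also after differentiating in $s$,
\[
\Psi_q(t,s)=\frac{t^2}{360}\big\{(q+5)s^2-6s\big\}+O(t^3).
\]
Let $\ell=\log(1/u)\sim\log n$ and $z=mt^2/360$. For $t\asymp\sqrt{\ell/m}$ we have $mt^3\to0$, and
\[
\max_s\big[s\ell-z\{(q+5)s^2-6s\}\big]=\frac{(\ell+6z)^2}{4(q+5)z}\ge\frac{6\ell}{q+5},
\]
with a bounded maximizer. Lemma~\ref{lem:tilt}(i) and \eqref{eq:A} give $\|\lambda_u\|_q\le n^{(q-1)/(q+5)+o(1)}$. For $q=2,3$, Lemma~\ref{lem:tilt}(ii) with $z=\ell/6$ and $s$ slightly above $6/(q+5)$ gives equality. By Lemma~\ref{lem:transfer}, the same statements hold for $\|w\|_q$.

Put $\alpha_i=w_i/(\sqrt n\sigma_n)$ and $S_q=\sum_i\alpha_i^q$. Here $\sigma_n=\|w\|_2$, so
\[
\E S_2=1,\quad\E S_3=n^{-5/28+o(1)},\quad\E S_{7/2}\le n^{-15/68+o(1)},\quad\E S_4\le n^{-5/21+o(1)} .
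\]
Let $S'=\sum_i(\alpha_i\wedge\delta)^2$ with $\delta=n^{-15/238}$. By \eqref{eq:ES} below, $\Var S'\le C\delta^2$. Therefore
\[
\E[S_2;S_2>2]\le4\E(S_2-\tfrac32)_+\le2\Var S'+4\delta^{-3/2}\E S_{7/2}\le n^{-15/119+o(1)} .
\]
Since $S_3^2\le S_2S_4$ and $\frac12(\frac{15}{119}+\frac5{21})>\frac5{28}$, the Cauchy--Schwarz inequality gives $\E[S_3;S_2>2]=o(\E S_3)$.

Let $W=\sqrt nE_n/\sigma_n=\sum_i\alpha_i\xi_i$, let $Z\sim\cN(0,1)$, and let $\psi(x)=xe^{-x^2/2}$. Condition on the design and replace the $\xi_i$ by normal variables one at a time. As $\psi$ is odd, $\E(\psi(W)\mid{\rm design})$ is $O(S_3)$. Expanding one order further, it equals
\[
\frac16\sum_i\alpha_i^3\,\E(\psi'''(W_i)\mid{\rm design})+O(S_4),
\]
where $W_i$ is the hybrid sum without its $i$th term. Replacing $W_i$ by $\sqrt{S_2}Z$ costs $O(S_3+\alpha_i)$. Moreover $\E\psi'''(\sqrt vZ)=-3(1+v)^{-5/2}$. So on $\{S_2\le2\}$,
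\[
\E(\psi(W)\mid{\rm design})=-\tfrac12S_3(1+S_2)^{-5/2}+O(S_4).
\]
It follows that $|\E\psi(W)|\ge c\,\E S_3$ for large $n$. Finally, $|\E\psi(W)|\le\dK(W,Z)\int|\psi'|$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}
Here $\sqrt n\hat\tau$ is conditionally $\cN(0,V)$ with $V=n^{-1}\sum_iw_i^2$. We find $\nu$ for which the median of $V$ can be far below its mean, and deduce that $V$ fails to concentrate for some $(n,M)$. Throughout, $q=5/3$.

\textbf{Step (1): a two-point law.} Evaluate $\Psi$ and $\sD$ for $\nu_\zeta=(1-\zeta)\delta_{-1/2}+\zeta\delta_{1/2}$, with $\zeta\to0$. Write $Z_\pm=Z_t(\pm1/2)$. Then $Z_-=1-\zeta(1-e^{-t})$ and $\beta:=e^{-t}Z_-/Z_+=1-\zeta(e^t-e^{-t})+O(\zeta^2)$. Also
\[
F_{t,s}(-\tfrac12)=Z_-^{-s}(1-\zeta+\zeta\beta^s),\qquad
F_{t,s}(\tfrac12)=Z_-^{-s}e^{-st}(1-\zeta+\zeta e^{2st}\beta^s).
\]
For $q'\in\{q,2\}$, uniformly in $t,s\in[0,2]$, this gives
\begin{align}
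\Psi_{q'}(t,s)&=\zeta\big\{s(1-e^{-t})-(1-e^{-q'st})/q'\big\}+O(\zeta^2),\label{eq:z1}\\
\Psi_{q'}(t,1/q')&=\zeta^2\kappa_t(1/q')+O(\zeta^3),\qquad\kappa_t(s):=e^{-t}\{e^{2ts}-1-s(e^{2t}-1)\}.\label{eq:z2}
\end{align}
The first expansion may be differentiated in $s$. Put $r(t)=1-e^{-t}-te^{-t}$ and
\[
R=\partial_s\Psi_2(1,1/2)=\zeta r(1)+O(\zeta^2).
\]
We claim that, for small $\zeta$,
\begin{equation}\label{eq:freeze}
\min_{t\in[0,2]}\max_{s\in[0,2]}\{sR-\Psi_q(t,s)\}-\frac Rq>\cI_2(1,\tfrac12)-\frac R2,\qquad\sD(2,\pm\tfrac12)>R .
\end{equation}
The right side of the first inequality equals $-\Psi_2(1,1/2)=-\zeta^2\kappa_1(1/2)+O(\zeta^3)$. We have $e\kappa_1(3/5)<-1.5<e\kappa_1(1/2)$. So for $t$ in a fixed neighborhood of $1$, the choice $s=1/q$ and \eqref{eq:z2} suffice. Outside this neighborhood, \eqref{eq:z1} shows that $sR-\Psi_q(t,s)$ has slope $\zeta\{r(1)-r(t)\}+O(\zeta^2)$ at $s=1/q$. As $r$ is strictly increasing on $[0,2]$, the maximum exceeds $R/q$ by at least $c\zeta$. The second inequality follows from $\sD(2,\pm\frac12)=\zeta r(\mp2)+O(\zeta^2)$. Fix such a $\zeta$, with $0<R<1$.

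\textbf{Step (2): smoothing.} The functions $\Psi$, $\partial_s\Psi$ and $\sD$ are weakly continuous in $\nu$, locally uniformly in their arguments. So \eqref{eq:freeze} persists, with $R$ recomputed, for a law $\nu$ with a smooth positive density that is close enough to $\nu_\zeta$.

Apply Lemma~\ref{lem:tilt}(i) with $\bar t=2$ and $\ell\le mR$. A point of the exceptional set has a fixed positive fraction of its coordinates outside a fixed neighborhood of $\{\pm1/2\}$. If $\nu$ is close enough to $\nu_\zeta$, this set has mass at most $e^{-m}$, which is negligible compared with $u\le\|p_u\|_q$. Apply Lemma~\ref{lem:tilt}(ii) with $(t,s)=(1,1/2)$. By \eqref{eq:freeze}, there are $0<R_1<R_2<R$ close to $R$, a number $b_0$, and $c_0>0$ such that, for large $m$,
\begin{equation}\label{eq:window}
u^{1-2/q}\|\lambda_u\|_q^2\le e^{m(b_0-c_0)},\qquad\|\lambda_u\|_2^2\ge e^{mb_0}\qquad\text{for }e^{-mR_2}\le u\le e^{-mR_1}.
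\end{equation}

\textbf{Step (3): a chain of sample sizes.} Let $N$ be a large fixed multiple of $4$. Put
\[
n_j=N^j\big\lceil m^2e^{m(R_1+R_2)/2}\big\rceil,\qquad M_j=(N/4)^jm^2,\qquad0\le j\le j_*:=\lceil3mR_2/\log N\rceil .
\]
Then $u_j:=M_j/n_j=4^{-j}u_0$. Choose $N$ so that, for large $m$, every $u_j$ lies in the window of \eqref{eq:window} and $648^{j_*}\le e^{mc_0/2}$. Let $V_j$ be $V$ for $(n_j,M_j)$, and let $v_j$ be its smallest median.

At the start of the chain, use $\sum_iw_i^2\le(\sum_iw_i^q)^{2/q}$, Markov's inequality, Lemma~\ref{lem:transfer} and \eqref{eq:window}. The terms of Lemma~\ref{lem:transfer} that fall outside the window are doubly exponentially small, so
\[
v_0\le Cn_0^{2/q-1}\|w\|_q^2\le m^Ce^{m(b_0-c_0)} .
\]
At the end of the chain, all weights are at most $T=2e^{mR_2}$ and $T^2/n_{j_*}\to0$. By \eqref{eq:ES}, $V_{j_*}/\E V_{j_*}\to1$ in probability. Lemma~\ref{lem:transfer} and \eqref{eq:window} then give $v_{j_*}\ge ce^{mb_0}$. Hence
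\begin{equation}\label{eq:growth}
v_{j_*}>648^{j_*}v_0\qquad\text{for large }m .
\end{equation}

\textbf{Step (4): consecutive sizes.} For each $(n,M)$ in the chain, with $u=M/n$, we claim that
\begin{equation}\label{eq:sandwich}
\lambda_u(X_i)/4\le w_i\le2+4\lambda_{4u}(X_i)\qquad\text{for all }i
\end{equation}
outside an event of probability $Cne^{-cM}=o(1)$. Indeed, by Chernoff's bound, each unit $l$ has at most $M$ opposite units with $U(X_l,\cdot)\le u$, and at least $M$ with $U(X_l,\cdot)\le4u$. Likewise, for each $i$ and $u'\in\{u,4u\}$, the number of opposite units $l$ with $U(X_l,X_i)\le u'$ lies between $np_{u'}(X_i)/4-M$ and $np_{u'}(X_i)+M$.

Split a sample of size $n_{j+1}$ into $N$ blocks of size $n_j$. Since $4u_{j+1}=u_j$, \eqref{eq:sandwich} shows that each weight in the full sample is at most $18$ times the weight in its block. So, with probability $1-o(1)$ uniformly in $j$, $V_{j+1}$ is at most $324$ times the average of $N$ copies of $V_j$. If $\PP(V_j>2v_j)\le1/(4N)$, this gives $v_{j+1}\le648v_j$. By \eqref{eq:growth}, for each large $m$ some $j<j_*$ must therefore satisfy
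\begin{equation}\label{eq:spread}
\PP(V_j>2v_j)>1/(4N),\qquad\PP(V_j\le v_j)\ge1/2 .
\end{equation}

Take $(n,M)=(n_j,M_j)$, which obeys the stated growth conditions. Suppose the distance from $\sqrt n\hat\tau$ to the normal family tends to zero along a subsequence. The law of $\sqrt n\hat\tau$ is continuous and symmetric, so the approximating laws may be taken to be $\cN(0,b_n)$ with $b_n>0$. Characteristic functions then give $\E e^{-z^2V/(2b_n)}\to e^{-z^2/2}$ for all $z$. Thus $V/b_n\to1$ in probability, contradicting \eqref{eq:spread}. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}
Repeat the proof of Theorem~\ref{thm:cov} with $\tilde w=\hat w$, using the following lemma, which is proved in Appendix~\ref{app:rank}. \qed

\begin{Lemma}\label{lem:rank}
Under the assumptions of Theorem~\ref{thm:rank}, $\|\hat w-w\|_2\le Cn^{-1/100}\|w\|_2$.
\end{Lemma}

\section{Proofs of Theorem~\ref{thm:boot} and Corollary~\ref{cor:ols}}

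Let $\tilde w$ be $w$ or $\hat w$, according to the estimator.

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The bootstrap law is $\cN(0,\hat\sigma^2)$, where $\hat\sigma^2$ is $\tilde\sigma^2$ with $\hat\mu_\omega,\hat R_i$ in place of $\mu_\omega,\varepsilon_i$. The triangle inequality in $\mathbb R^{2n}$ and $\tilde w_i\ge1$ give
\[
|\hat\sigma-\tilde\sigma|^2\le\frac5n\sum_i\tilde w_i^2\max_\omega(\hat\mu_\omega-\mu_\omega)^2(X_i).
\]
Also $\dK(\cN(0,\hat\sigma^2),\cN(0,\sigma_n^2))\le C(1\wedge|\hat\sigma/\sigma_n-1|)$ and $\E(1\wedge|Z|)\le\mathsf r(Z)$. Bound $\tilde\sigma/\sigma_n-1$ by Theorem~\ref{thm:general}, \eqref{eq:wRH} and Lemma~\ref{lem:rank}. Then add the bound of Theorem~\ref{thm:cov} or~\ref{thm:rank}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ols}]
Lemmas~\ref{lem:transfer} and~\ref{lem:var} give $\sigma_n\ge n^c$. Write $\varphi_i=\varphi(X_i)$. Since $p=o(n)$, both group Gram matrices have least eigenvalue at least $n\eta/2$ with probability tending to one \citep[Theorem 4.6.1]{V18}. On this event and given the design, $\hat\beta_\omega-\beta_\omega$ is centered with covariance at most $(C/n)\mathrm{Id}$. The estimator minus its leading term equals
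\[
\sum_\omega(2\omega-1)(\hat\beta_\omega-\beta_\omega)\cdot\Delta_\omega,\qquad
\Delta_\omega=\frac1n\sum_i\{1-\tilde w_i\one(D_i=\omega)\}\varphi_i .
\]
For a unit vector $z$, let $T_z=\sum_i(|z\cdot\varphi_i|-K\sqrt{\log n})_+^2$. Then $\E e^{T_z/K^2}\le(1+2/n)^n\le e^2$. So, with probability tending to one, $T_z\le C(p+\log n)$ on a $1/2$-net of the sphere with at most $5^p$ points. Since $\sum_i\tilde w_i\le2n$, on that event
\[
|\Delta_\omega|^2\le C\log n+C\,\frac{p+\log n}n\cdot\frac1n\sum_i\tilde w_i^2,\qquad\max_i|\varphi_i|^2\le C(p+\log n).
\]
As $\|\tilde w\|_2\le C\sigma_n$, the first bound gives $\Delta_\omega/\sigma_n\to0$ in probability, so $\mathsf B$ or $\mathsf B_r$ vanishes. By the second, the conditional mean of $(\hat\mu_\omega-\mu_\omega)^2(X_i)$ is $o(1)$ uniformly in $i$, so $\mathsf E$ or $\mathsf E_r$ vanishes. Hence $\hat\sigma/\sigma_n\to1$ in probability, and coverage follows from Slutsky's lemma.
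\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Let $s_i^2=\E(\varepsilon_i^2\mid X_i,D_i)$, $V=n^{-1}\sum_iw_i^2s_i^2$ and $v=\E V$. Then $v\asymp\|w\|_2^2\asymp\sigma_n^2$.

\textbf{Step (1).} There are almost surely no ties. Delete unit $k$ and call the new weights $w_i^{(k)}$. The at most $M$ matches of $k$ each lose $1/M$. Each of the $K_M(k)$ units matched to $k$ acquires at most one new match. Nothing else changes, so
\[
\sum_{i\ne k}|w_i-w_i^{(k)}|\le w_k .
\]
For any $T>0$, the deletion therefore changes $\sum_i(w_i\wedge T)^2s_i^2$ by at most $CTw_k$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM13} bounds the variance by the sum of the mean squared changes. Thus
\begin{equation}\label{eq:ES}
\Var\Big(\frac1n\sum_i(w_i\wedge T)^2s_i^2\Big)\le\frac{CT^2\|w\|_2^2}n .
\end{equation}

\textbf{Step (2).} Denote the two terms in the claimed bound by $\rho$ and $\rho'$, and let $\Lambda=\rho+\rho'$. We have $\rho\ge n^{-1/2}$, and we may assume $\Lambda\le1$. Take $T=\rho\sqrt n\|w\|_2$. Then
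\[
\E[w_1^2;w_1>T]\le T^{2-q}\|w\|_q^q=\rho\|w\|_2^2 .
\]
With \eqref{eq:ES}, this gives $\E|V-v|\le C\rho v$. Define $\tilde V$ like $V$, with $\tilde w$ in place of $w$. The Cauchy--Schwarz inequality gives $\E|\tilde V-V|\le C\rho'v$. Also $\tilde w_i^2\one(\tilde w_i>2T)\le4w_i^2\one(w_i>T)+4(\tilde w_i-w_i)^2$. Hence
\begin{equation}\label{eq:two}
\E|\tilde V-v|\le C\Lambda v,\qquad\frac1n\sum_i\E[\tilde w_i^2;\tilde w_i>2T]\le C\Lambda v .
\end{equation}
In particular, $\PP(\tilde V<v/2)\le C\Lambda$.

\textbf{Step (3).} Given the design, $n^{-1/2}\sum_i(2D_i-1)\tilde w_i\varepsilon_i$ is a sum of independent centered variables. Note that $\sum_i\tilde w_i^2\le Cn\tilde V$. On $\{\tilde V\ge v/2\}$, the Berry--Esseen theorem bounds its distance to $\cN(0,\tilde V)$ by
\[
\frac{C\sum_i\tilde w_i^3}{(n\tilde V)^{3/2}}\le\frac{CT}{\sqrt{nv}}+\frac C{nv}\sum_i\tilde w_i^2\one(\tilde w_i>2T).
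\]
Further, $\dK(\cN(0,\tilde V),\cN(0,v))\le C|\tilde V/v-1|$. The other part of $\tilde E_n$ is a function of the design. Taking expectations and using \eqref{eq:two}, $\sqrt n(\tilde E_n-\tau)$ is thus within $C\Lambda$, in Kolmogorov distance, of
\[
n^{-1/2}\sum_i\{\Delta\mu(X_i)-\tau+\sqrt v\,G_i\},
\]
where the $G_i$ are independent standard normal variables. This is an i.i.d.\ sum with variance $\sigma_n^2$, and it is within $Cn^{-1/2}$ of $\cN(0,\sigma_n^2)$.

\textbf{Step (4).} The sample variance of the $\Delta\mu(X_i)$ has $L^1$ error at most $Cn^{-1/2}$. Split $n^{-1}\sum_i\tilde w_i^2(\varepsilon_i^2-s_i^2)$ according to whether $\tilde w_i\le2T$. By conditional independence, the first part has $L^2$ norm at most $CT\|\tilde w\|_2/\sqrt n\le C\rho v$. By \eqref{eq:two}, the second has $L^1$ norm at most $C\Lambda v$. Therefore $\E|\tilde\sigma^2-\sigma_n^2|\le C\Lambda\sigma_n^2$. \qed

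\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

We may assume that $n$ exceeds a constant. Let $\nu$ be uniform, $\epsilon=1/500$, $d_{ij}=|L_i-L_j|$ and $\hat d_{ij}=|\hat L_i-\hat L_j|$.

\textbf{Step (1): distances.} Fix $i\ne j$. Let $J_k$ be the interval between $L_{ik}$ and $L_{jk}$, open on the left and closed on the right. Then
\[
\hat d_{ij}^{\,2}-d_{ij}^2=\frac1{n^2}\sum_{l,l'}\Gamma_{ll'},\qquad
\Gamma_{ll'}=\sum_{k\le m}\big\{\one(L_{lk}\in J_k,\,L_{l'k}\in J_k)-|J_k|^2\big\}.
\]
If $g\equiv1$, then $\Gamma_{ll'}$ is a sum of $m$ independent bounded terms. Call its mean in that case $\gamma_{ll'}$. At most four units are involved and $g\le g_{\max}$. So for general $g$, $\Gamma_{ll'}-\gamma_{ll'}$ has $L^r$ norm at most $C_r\sqrt m$ for every $r\ge2$.

For distinct $i,j,l,l'$, the uniform marginals give $\E(\Gamma_{ll'}\mid L_i,L_j)=0=\gamma_{ll'}$. Given $L_i,L_j$, these terms form a centered U-statistic. Write it as an average of means of $\lfloor(n-2)/2\rfloor$ independent terms. The Marcinkiewicz--Zygmund inequality then bounds its $L^r$ norm by $C_r\sqrt{m/n}$. Only $O(n)$ other pairs $(l,l')$ occur, and $\bar\gamma=n^{-2}\sum\gamma_{ll'}$ does not depend on $(i,j)$. Taking $r$ large, with probability at least $1-Cn^{-3}$,
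\begin{equation}\label{eq:dist}
\max_{i\ne j}|\hat d_{ij}^{\,2}-d_{ij}^2-\bar\gamma|\le\sqrt m\,n^{\epsilon-1/2}.
\end{equation}

\textbf{Step (2): masses of balls.} Fix $y\in I^m$ and let $\Phi(v)=\nu^m(B(y,\sqrt v))$. By convexity of the cube, $v^{-m/2}\Phi(v)$ is nonincreasing. Also $\Phi(v)\le(2\pi ev/m)^{m/2}$. Hence, wherever $\Phi(v)\ge n^{-2}$,
\[
(\log\Phi)'(v)\le m/(2v)\le Cn^{4/m}.
\]
If $m\ge\log^2n$, we have the better bound $C\sqrt{\log n/m}$ there. To see this, let $t=A'\sqrt{\log n/m}\le1$ with $A'$ a large constant. Let $v_t$ be the mean of $|x-y|^2$ under $\bigotimes_k\nu_{t,y_k}$. Its derivative in $t$ is minus the variance, so $v_t\le v_0-cmt\le v_0-3\sqrt{m\log n}$. Chebyshev's inequality under the tilt and \eqref{eq:D} give
\[
\Phi(v_t+\sqrt m)\ge\tfrac34e^{-mt^2/8-t\sqrt m}\ge n^{-C}.
\]
By Hoeffding's inequality, $\Phi(v)\ge n^{-2}$ forces $v\ge v_0-\sqrt{m\log n}\ge v_t+\sqrt m+\sqrt{m\log n}$. By Pr\'ekopa's theorem, $\log\Phi$ is concave. Its slope at $v$ is thus at most $C\log n/\sqrt{m\log n}$.

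\textbf{Step (3): order of neighbors.} With probability at least $1-Cn^{-3}$, for all $j$ and all $i,i'\ne j$,
\begin{equation}\label{eq:order}
\hat d_{i'j}\le\hat d_{ij}\quad\Longrightarrow\quad U(L_j,L_{i'})\le(1+\beta)\max\{U(L_j,L_i),u_0\}.
\end{equation}
For $m\ge4/\epsilon$, Steps (1) and (2) give this with $\beta=n^{3\epsilon-1/2}$ and $u_0=n^{-2}$. For $3\le m<4/\epsilon$, it holds with $\beta=n^{-1/9}$ and $u_0=n^{-9/8}$. Indeed, the Dvoretzky--Kiefer--Wolfowitz inequality gives $|\hat d_{ij}-d_{ij}|\le C\sqrt{\log n/n}$, a ball of mass $u_0$ has radius at least $cn^{-3/8}$, and $v^{-m/2}\Phi(v)$ is nonincreasing. In both cases $nu_0\le\beta$.

\textbf{Step (4): weights.} Fix $j$. If the opposite group has at most $M$ units, then $\hat\cJ(j)=\cJ(j)$. Otherwise let $U_*$ be the $(M+1)$th smallest value of $U(L_j,L_i)$ in that group. All these values exceed $u_0$, except with probability $Cnu_0$. In that case, \eqref{eq:order} shows that each $i\in\cJ(j)\setminus\hat\cJ(j)$ has $U(L_j,L_i)\ge U_*/(1+\beta)$. Given the treatments, $L_j$ and $U_*$, the $M$ smaller values are an i.i.d.\ sample on $[0,U_*]$ with density at most $C/U_*$. So $\E|\cJ(j)\setminus\hat\cJ(j)|\le C\beta M$, and
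\[
\|\hat w-w\|_1\le C\beta .
\]

Next let $u'=C_1(M/n)\log n$ with $C_1$ large. By Chernoff's bound, with probability at least $1-n^{-3}$, every $i\in\cJ(j)$ has $U(L_j,L_i)\le u'/2$. By \eqref{eq:order}, every $i\in\hat\cJ(j)$ then has $U(L_j,L_i)\le u'$. Given $L_i$, the number of $j$ with this property is binomial, with mean at most $Cnp_{u'\wedge1}(L_i)$. Since always $\hat w_i\le n+1$, it follows that
\[
\|\hat w\|_{5/2}\le C\log n\,\|\lambda_{u'\wedge1}\|_{5/2}\le C(\log n)^Cn^{13/150}\|w\|_2 ,
\]
by Theorem~\ref{thm:RH} and Lemma~\ref{lem:transfer}. The same bound holds for $w$ by \eqref{eq:wRH}. For $m<4/\epsilon$, \eqref{eq:crude} improves both bounds to $C\log n$.

H\"older's inequality gives $\|\hat w-w\|_2\le\|\hat w-w\|_1^{1/6}\|\hat w-w\|_{5/2}^{5/6}$. Up to powers of $\log n$, the ratio $\|\hat w-w\|_2/\|w\|_2$ is therefore at most $n^{\epsilon/2-1/90}$ if $m\ge4/\epsilon$, and at most $n^{-1/54}$ otherwise. Both exponents are below $-1/100$. \qed

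\end{document}
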